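# Learning from Many Small Outlooks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how few labeled samples an outlook may contain if many outlooks, each in its own unknown orthonormal coordinates, are to reveal their common task. For Gaussian classes in $\mathbb R^d$, we show that $d+1$ samples per outlook suffice whenever the mapping between outlooks is unique. With $d$ samples per outlook, no number of outlooks need determine even the Bayes error. Without the uniqueness assumption, $d+\lfloor\log_2 d\rfloor$ samples suffice. We further show that two samples suffice for almost every task, although some two-class tasks require a number that grows with the dimension.

## 1. Introduction

Data for one learning task are often spread over many sources that do not share a coordinate system. Harel and Mannor (2011) call such sources *outlooks*. They map a well-labeled outlook onto a poorly labeled one by matching class means and principal directions, and analyze this mapping for Gaussian classes.

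There may, however, be no well-labeled outlook. In activity recognition, for example, a great many users may each label a few recordings, with each user wearing the sensor in a different orientation. No user has enough data to estimate a mapping, so the recordings cannot be aligned and merged. Can these users together replace one well-labeled outlook?

The answer depends on the size of each outlook. Outlooks that are too small lose information which no number of additional outlooks restores. The goal of this paper is to find the size at which the loss stops. We assume that each outlook applies one orthogonal map to all its classes, as happens when features are permuted. The algorithm of Harel and Mannor allows a separate map for each class, but under such maps the relative position of the classes is not shared and cannot be learned.

We find that the worst-case size is exactly $d+1$ for tasks without symmetries, and $d+O(\log d)$ for all tasks. The upper bounds hold for any number of classes, even when every outlook misses most of them. The proofs let one sample play several roles: it serves as a vertex of a weighted graph, and a walk on the graph may return to it.

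## 2. Related Work

Our problem is related to learning from grouped samples, reconstruction from distances, and simultaneous similarity of matrices.

In learning from grouped samples, each group shares a hidden variable. Vandermeulen and Scott (2015) determine the group size needed to identify a finite mixture, and Kong et al. (2020) study many small regression tasks. Their hidden variable takes finitely many values, while ours ranges over the orthogonal group. Multi-reference alignment also has hidden group elements (Bandeira et al., 2017), but there each observation is a noisy copy of the whole signal.

Gromov's reconstruction theorem states that the laws of the sampled distance matrices of all sizes determine a metric measure space (Gromov, 1999). Distances between pairs suffice for generic point sets (Boutin and Kemper, 2004), and for generic Gaussian mixtures in which only weights and means are unknown (Boutin et al., 2021). We use labels, allow arbitrary covariances, and treat the worst case.

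Symmetric matrices are determined up to a common rotation by the traces of their products (Specht, 1940). For centered classes, $n$ samples give an unbiased estimate of the trace of a product of $n$ covariances. Theorem 1.14 of Derksen and Makam (2020) therefore implies that $4d\log_2d+12d-4$ samples per outlook suffice in that case. Sprung (2026) improves the underlying bound on the length of matrix algebras, and a recent preprint announces a linear bound (arXiv:2612.41381). Since that length can be $2d-2$, such bounds do not yield the leading constant one obtained here. Determinants of matrix pencils, our main tool, are studied without a restriction on size by Klep and Volčič (2017).

Several ingredients have precedents. Bases indexed by prefixes come from weighted automata (Schützenberger, 1961). Our halving of multiplicities resembles the rank reduction of Pappacena (1997) and Shitov (2019). Hiding a global sign from all local views is familiar from Cai et al. (1992), and Netzer and Thom (2012) use Clifford algebras to construct determinantal representations.

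## 3. Pooling Small Outlooks

### 3.1. Problem Setting

A *model* $\theta=(\mu_i,\Sigma_i)_{i=1}^c$ consists of $c$ Gaussian classes in $\mathbb R^d$, with $d\ge2$ and $\Sigma_i\succ0$. The classes have positive weights $\pi_i$. We treat the weights as known, since the label frequencies determine them.

Outlook $j$ draws $n$ independent labeled samples from the model. The learner sees their labels and the matrix $R^{(j)}X^{(j)}$, where the columns of $X^{(j)}$ are the samples and $R^{(j)}\in O(d)$ is unknown. We call any element of $O(d)$ a rotation. Two models are *equivalent* if some rotation $R$ satisfies $\mu_i'=R\mu_i$ and $\Sigma_i'=R\Sigma_iR^T$ for all $i$. A single outlook with unlimited labeled data determines the model exactly up to this equivalence.

A model is *asymmetric* if the identity is the only rotation that fixes all its classes. This is precisely the case in which the mapping between two outlooks is unique.

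Write $\theta\equiv_n\theta'$ if, for every label list $\ell=(\ell_1,\dots,\ell_n)$, the Gram matrix $X^TX$ has the same conditional law under both models. The same then holds for shorter lists. We call $\theta$ *$n$-identifiable* if every $\theta'\equiv_n\theta$ is equivalent to $\theta$.

Let $N(d,c)$ be the least $n$ for which all models are $n$-identifiable. Let $N_{\rm a}(d,c)\le N(d,c)$ be the least $n$ for which all asymmetric models are.

### 3.2. Matching Gram Matrices

We use the natural parameters $K_i=\Sigma_i^{-1}$ and $h_i=K_i\mu_i$. For a label list $\ell$ of length $k$ and a symmetric $k\times k$ matrix $T$, put
$$D=K_{\ell_1}\oplus\dots\oplus K_{\ell_k},\qquad h=(h_{\ell_1},\dots,h_{\ell_k}),\qquad M=D+T\otimes I_d .$$
For $T\succeq0$, Gaussian integration gives
$$\mathcal L_\theta(\ell,T):=\mathbb E\,e^{-\frac12\operatorname{tr}(TX^TX)}=\Big(\frac{\det D}{\det M}\Big)^{1/2}\exp\Big(\tfrac12h^TM^{-1}h-\tfrac12h^TD^{-1}h\Big).\tag{1}$$
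This formula lets us pool outlooks without aligning them. Fix a probability measure of full support on the positive semidefinite $n\times n$ matrices. Let $\|\cdot\|$ be the $L^2$ norm for its product with counting measure on label lists.

> **Algorithm 1: Pooling $m$ outlooks**
>
> **Input:** label lists $\ell^{(j)}$, Gram matrices $G^{(j)}$, and a compact set $\Theta$ of models.
>
> Compute $\hat\Phi(\ell,T)=\frac1m\sum_{j=1}^m\mathbf 1\{\ell^{(j)}=\ell\}\,e^{-\frac12\operatorname{tr}(TG^{(j)})}$.
>
> Define $\Phi_\theta(\ell,T)=\pi_{\ell_1}\cdots\pi_{\ell_n}\mathcal L_\theta(\ell,T)$.
>
> **Output:** $\hat\theta\in\arg\min_{\theta\in\Theta}\|\Phi_\theta-\hat\Phi\|$.

**Remark 1.** If the true model $\theta\in\Theta$ is $n$-identifiable, the algorithm is consistent up to equivalence, whatever the rotations are. Indeed, the law of large numbers gives $\|\Phi_{\hat\theta}-\Phi_\theta\|\le2\|\hat\Phi-\Phi_\theta\|\to0$ almost surely. By continuity and uniqueness of Laplace transforms, every limit point $\theta'$ of $\hat\theta$ satisfies $\theta'\equiv_n\theta$.

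**Remark 2.** Identifiability is also necessary. If $R$ is uniform on $O(d)$ and independent of $X$, the law of $RX$ depends only on that of $X^TX$. With independent uniform rotations, models satisfying $\theta\equiv_n\theta'$ thus produce identically distributed data for every $m$.

## 4. Extension to Unknown Translations

If each outlook also has an unknown origin, only distances between samples are available. This costs at most two additional samples.

Let $y,y'$ be two extra samples of class 1, and form the complex vector
$$o=\tfrac{1+\mathrm i}2\,y+\tfrac{1-\mathrm i}2\,y'.$$
The coefficients sum to one, so each $(x_k-o)^T(x_l-o)$ is a linear function of the squared distances. Their squares sum to zero, so $\mathbb E\,e^{u^To}=e^{u^T\mu_1}$ for all $u$. Hence $\mathbb E\,P(o)=P(\mu_1)$ for every polynomial $P$.

The distance laws of $n+2$ samples therefore determine all moments of the Gram matrix of $x_1-\mu_1,\dots,x_n-\mu_1$. They determine its law, because its moment generating function is finite near zero. The upper bounds below then apply to the model centered at $\mu_1$. The worst-case lower bounds carry over unchanged, since each of our examples has a class of mean zero.

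## 5. Analysis

In this section we bound the outlook size needed to identify the model and its Bayes error. We then consider tasks with few classes.

### 5.1. The size of an outlook

**Theorem 1.** *For all $d\ge2$ and $c\ge1$,*
$$N_{\rm a}(d,c)\le d+1,\qquad N(d,c)\le d+\lfloor\log_2d\rfloor .$$
*If $c\ge d+1$, then $N_{\rm a}(d,c)=d+1$.*

The proof is in Appendix A.1. The theorem also gives a local test for the existence of a mapping. Two models are equivalent if every set of at most $d+\lfloor\log_2d\rfloor$ classes can be matched by a rotation. Sets of $d+1$ classes suffice if either model is asymmetric.

### 5.2. The Bayes error

Inequivalent models might still be equally hard to classify. The next result shows that the threshold $d+1$ governs the Bayes error as well, with or without symmetries.

**Theorem 2.** *If $\theta\equiv_n\theta'$ for $n=\min(c,d)+1$, the two models have the same Bayes error for all class weights. If $c\ge d+1$, there are models $\theta\equiv_d\theta'$ and positive class weights for which the Bayes errors differ.*

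The proof is in Appendix A.2.

### 5.3. Few classes

**Theorem 3.** *Let $c\ge2$.*

*(a) If each class is asymmetric on its own, the model is 2-identifiable but not 1-identifiable. This covers almost every model.*

*(b) If $r\ge1$ is an integer and $(c-1)r2^r\le d$, then $N_{\rm a}(d,c)\ge(c-1)r+1$.*

The proof is in Appendix A.3. For two classes, three samples per outlook thus determine the Bayes error in every dimension. Determining the model can require $(1-o(1))\log_2d$ samples or more.

## 6. Future Work

Two gaps remain. For models with symmetries, we do not know whether the term $\lfloor\log_2d\rfloor$ can be replaced by 1. For a fixed number of classes, the worst-case size lies between order $\log d$ and order $d$, and we have not determined it. Our results also give no rate in the number of outlooks. It would be useful to know how that number falls as the outlooks grow beyond the threshold, and whether pooling can be made computationally efficient.

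## A. Appendix

Primes denote quantities of the model $\theta'$. For $z\in\mathbb R^c$, write $K(z)=\sum_iz_iK_i$.

### A.1. Proof of Theorem 1

We first prove four lemmas. The first two extract algebraic information from the Gram laws. The third recovers the part of the model generated by the means, and the fourth recovers the rest.

**Lemma 4.** *We have $\theta\equiv_n\theta'$ if and only if $\det M$ and $h^TM^{-1}h$ agree for the two models, as rational functions of $T$, for all lists of length at most $n$.*

*Proof.* Sufficiency follows from (1). For necessity, fix $T\succ0$ and evaluate (1) at $\tau T$, $\tau\ge0$. We obtain $e^{\varphi}=C\psi$ for a constant $C$, where
$$\varphi=h^TM^{-1}h-h'^TM'^{-1}h',\qquad\psi=\det M/\det M'$$
are rational in $\tau$. Hence $\dot\varphi=\dot\psi/\psi$. A complex zero or pole of $\psi$ would give the right side a nonzero residue, whereas the derivative of a rational function has only zero residues. So $\psi$ and $\varphi$ are constant. Letting $\tau\to\infty$ gives $\psi=1$ and $\varphi=0$. These rational identities hold for all $T\succ0$, and hence identically. ∎

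Substitute $T=S^{-1}$ and write $\tilde S=S\otimes I_d$. By Lemma 4, the Gram laws determine $\det(I+D\tilde S)$ and
$$Q(S)=h^T\tilde S(I+D\tilde S)^{-1}h .$$
Near $S=0$, the latter is a sum over walks on the positions of the list:
$$Q(S)=\sum_{q\ge0}(-1)^q\sum_{a_0,\dots,a_{q+1}}S_{a_0a_1}\cdots S_{a_qa_{q+1}}\;h_{\ell_{a_0}}^TK_{\ell_{a_1}}\cdots K_{\ell_{a_q}}h_{\ell_{a_{q+1}}}.\tag{2}$$

**Lemma 5.** *If $\theta\equiv_n\theta'$ for $n=\min(c,d)+1$, then $\det(I+K(z))$ and all the functions $h_i^T(I+K(z))^{-1}h_j$ agree for the two models.*

*Proof.* Take a list beginning with $i,j$, and put $S=ss^T$. With $H=I+\sum_as_a^2K_{\ell_a}$,
$$\det(I+D\tilde S)=\det H,\qquad Q(S)\det H=\sum_{a,b}s_as_b\,h_{\ell_a}^T\operatorname{adj}(H)h_{\ell_b}.$$
The part of the last polynomial that is odd in both $s_1$ and $s_2$ is $2s_1s_2\,h_i^T\operatorname{adj}(H)h_j$. Thus $h_i^T\operatorname{adj}(I+K(z))h_j$ is determined whenever $z$ is supported on the labels in the list.

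If $n=c+1$, the list can contain every label. If $n=d+1$, it can contain any $d-1$ labels, which suffices because this polynomial has degree at most $d-1$. The determinant has degree at most $d$, and is determined in the same way by arbitrary lists. ∎

For a word $u=(i_0,\dots,i_p)$ of labels, call $p$ its *depth* and define
$$b(u)=K_{i_p}\cdots K_{i_1}h_{i_0}.$$
Let $U$ be the span of all these vectors. Both $U$ and $U^\perp$ are invariant under every $K_i$. Every symmetry of the model fixes $U$ pointwise, and $I_U\oplus(-I_{U^\perp})$ is a symmetry. Hence the model is asymmetric exactly when $U=\mathbb R^d$.

**Lemma 6.** *If $\theta\equiv_{d+1}\theta'$, some rotation $R$ satisfies $Rb(u)=b'(u)$ for all words $u$.*

*Proof.* For a possibly empty string $\sigma$ of labels, let $K_\sigma$ be the corresponding product, and put
$$\Delta(u,\sigma,v)=b(u)^TK_\sigma b(v)-b'(u)^TK'_\sigma b'(v).$$
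The *order* of this difference is $\operatorname{depth}u+|\sigma|+\operatorname{depth}v$. It suffices to show that all differences vanish. Suppose not, and let $q$ be the least order of a nonzero one. Lemma 5 at $z=0$ gives $q\ge1$. Write $q=2p+s$ with $s\in\{1,2\}$.

*Step 1: counting dimensions.* Differences of order at most $2p$ vanish. After rotating $\theta'$, we may therefore assume $b(u)=b'(u)$ for all words of depth at most $p$.

Let $F_j$ be the span of the vectors of depth at most $j$, let $F_{-1}=0$, and put $L_j=F_j/F_{j-1}$. For $j\le p$ and $|\sigma|=q-2j$, minimality of $q$ shows that
$$\Delta_\sigma(x,y)=x^T(K_\sigma-K'_\sigma)y$$
is a well-defined bilinear form on $L_j$.

Among the nonzero differences $\Delta(u,\sigma,v)$ with $u,v$ of depth $p$ and $|\sigma|=s$, choose one in which $u$ and $v$ have the longest common prefix. Let this prefix have $t$ letters, where $0\le t\le p+1$. Let $u_j,v_j\in L_j$ be the classes of the vectors of the depth-$j$ prefixes of $u$ and $v$.

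Regrouping the factors shows that for every $j\le p$ some $\Delta_\tau(u_j,v_j)$ is nonzero. On the other hand,
$$\Delta_\tau(u_j,u_j)=\Delta_\tau(v_j,v_j)=0\qquad\text{for }t\le j\le p,\ |\tau|=q-2j,\tag{3}$$
since otherwise regrouping would give a common prefix of at least $j+1$ letters. Thus $u_j\ne0$ for all $j$, and $u_j,v_j$ are linearly independent for $j\ge t$. The number $\nu$ of distinct nonempty prefixes of $u$ and $v$ is therefore at most $\dim F_p$.

If $s=2$, differences of order $2p+1$ also vanish. Then $K_kx$ and $K'_kx$ have the same projection on $F_p$ for every $x\in F_p$. With $P$ the projection on $F_p^\perp$, this gives
$$\Delta_{kl}(x,y)=\langle PK_kx,PK_ly\rangle-\langle PK'_kx,PK'_ly\rangle\qquad(x,y\in F_p),\tag{4}$$
so $F_p\neq\mathbb R^d$. For either value of $s$, we conclude that
$$\nu+s\le\dim F_p+s\le d+1.\tag{5}$$

*Step 2: reading a coefficient.* Form a list with one position for each distinct prefix, labeled by its last letter, and one position for each letter of $\sigma$. If $t\ge1$, add a second copy of the common depth-0 position. Consider the walk through the prefixes of $u$ in increasing depth, then through $\sigma$, and then through the prefixes of $v$ in decreasing depth. If there is a second copy, the walk ends there.

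For $t\le1$ the walk is a simple path. For $t\ge2$ its edges consist of:

- two pendant edges at the depth-1 position;
- a doubled path from depth 1 to depth $t-1$;
- a cycle, possibly of length two, through the position of depth $t-1$.

Any walk with this multiset of edges must start and end at the pendant vertices. It must cross each edge of the doubled path once outward and once back. It therefore differs from our walk only by reversal of the whole walk, reversal of the cycle, or both.

Neither reversal changes the term in (2). In particular, reversing the cycle replaces an expression $x^TAx$ by $x^TA^Tx$, where $x$ is the vector of the common prefix. So, for every $t$, the coefficient of the corresponding monomial in (2) is a nonzero integer multiple of $b(u)^TK_\sigma b(v)$, with the same integer in both models.

Since $\Delta(u,\sigma,v)\ne0$, the list must have more than $d+1$ positions. By (5), this leaves only the case
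$$t\ge1,\qquad\nu=\dim F_p=d+1-s.$$
In particular, $u_j$ and $v_j$ span $L_j$ for every $j\le p$.

*Step 3: the equality case.* Define a symmetric form on $L_j$, with values in $\mathbb R[z]$, by
$$\Omega_j(x,y)=x^T\big(K(z)^{q-2j}-K'(z)^{q-2j}\big)y.$$
For $j<p$ we have $\Omega_j(x,y)=\Omega_{j+1}(K(z)x,K(z)y)$. We show by downward induction that $\omega_j:=\Omega_j(u_j,v_j)$ is a nonzero polynomial.

Start with $j=p$. If $s=1$, then $\omega_p$ is a linear form with a nonzero coefficient. If $s=2$ and $t=p+1$, it is the quadratic form of the nonzero symmetric matrix $(\Delta_{kl}(u_p,u_p))_{k,l}$.

If $s=2$ and $t\le p$, let the unit vector $e$ span $F_p^\perp$. Define linear forms $\phi_u=e^TK(z)b(u)$ and $\phi_v=e^TK(z)b(v)$. Equations (3) and (4) give $\phi'_u=\pm\phi_u$ and $\phi'_v=\pm\phi_v$. Because $\Delta(u,\sigma,v)\ne0$, both forms are nonzero and the two signs are opposite. Thus $\omega_p=2\phi_u\phi_v\ne0$.

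Now let $j<p$. If $j+1<t$, then $K(z)u_j=\alpha u_{j+1}$ for a nonzero linear form $\alpha$, and $\omega_j=\alpha^2\omega_{j+1}$. If $j+1\ge t$, write
$$K(z)u_j=\alpha u_{j+1}+\beta v_{j+1},\qquad K(z)v_j=\gamma u_{j+1}+\delta v_{j+1}.$$
The linear forms $\alpha$ and $\delta$ are nonzero, as we see by letting $z$ select the next letter of $u$ or of $v$. By (3), $\omega_j=(\alpha\delta+\beta\gamma)\omega_{j+1}$. For $j=t-1$ we have $u_j=v_j$, so the factor is $2\alpha\delta$. For $j\ge t$, equation (3) gives $0=\Omega_j(u_j,u_j)=2\alpha\beta\omega_{j+1}$, so $\beta=0$ and the factor is $\alpha\delta$. This completes the induction.

If $i$ is the first letter of $u$, we have shown that
$$\omega_0=h_i^TK(z)^qh_i-h_i'^TK'(z)^qh'_i\ne0.$$
This contradicts Lemma 5, expanded at $z=0$. ∎

For symmetric $e\times e$ matrices $A_1,\dots,A_c$, a list $\ell$ of length $k$ and a symmetric matrix $T$, let $M_A$ be the self-adjoint operator on $e\times k$ matrices $X=[x_1,\dots,x_k]$ given by
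$$M_AX=[A_{\ell_1}x_1,\dots,A_{\ell_k}x_k]+XT.$$
For $A_i=K_i$, this is the operator $M$ of Section 3.2.

**Lemma 7.** *Let $(A_i)$ and $(B_i)$ be tuples of real symmetric $e\times e$ matrices. Suppose that $\det M_A=\det M_B$ for all $T$ and all lists of length at most $e+\lfloor\log_2e\rfloor$. Then some $R\in O(e)$ satisfies $B_i=RA_iR^T$ for all $i$.*

*Proof.* Replacing $T$ by $T-\lambda I$ shows that $M_A$ and $M_B$ have the same eigenvalues with multiplicity. If all $A_i$ are scalar, lists of length one give the result. Otherwise it suffices to find nonzero invariant subspaces on which the tuples are orthogonally equivalent. We can then cancel their common factor from the determinants and apply induction to the orthogonal complements.

A *state* is a pair $(\ell,T)$ with $\ker M_A\ne0$. Let $k$ be its length, $r$ the dimension of the kernel, and $\rho$ the least rank of a nonzero matrix in the kernel. Call the state *admissible* if
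$$2^{k-\rho}\,r\le e/2 .$$
A nonscalar $A_i$ has an eigenvalue of multiplicity at most $e/2$, which gives an admissible state with $k=\rho=1$. Since $\rho\le e$ and $r\ge1$, every admissible state has $k+1\le e+\lfloor\log_2e\rfloor$. Choose one with $k$ maximal, and put $E=\ker M_A$ and $E'=\ker M_B$. The hypothesis still applies after one label is appended. By maximality, no such extension can halve $r$ without lowering $\rho$, or raise $\rho$ without raising $r$.

Fix a label $i$, a vector $t\in\mathbb R^k$, and $a>\max(\|A_i\|,\|B_i\|)$. Append $i$ to the list and use
$$T_\varepsilon=\begin{pmatrix}T&\varepsilon t\\ \varepsilon t^T&a\end{pmatrix}.$$
At $\varepsilon=0$ the kernels are $E\oplus0$ and $E'\oplus0$. For small $\varepsilon$, exactly $r$ eigenvalues lie near zero, and they are the same for both tuples. The corresponding unit eigenvectors for $A$ are close to the unit sphere of $E\oplus0$, so they have rank at least $\rho$.

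If these eigenvalues were not all equal, one would have multiplicity at most $r/2$. Shifting it to zero would give a longer admissible state. So for all small $\varepsilon$ they have a common value $\lambda_\varepsilon$.

For a unit $X\in E$, let $(X_\varepsilon,x_\varepsilon)$ be the projection of $(X,0)$ on this eigenspace. It tends to $(X,0)$ and satisfies
$$M_AX_\varepsilon+\varepsilon x_\varepsilon t^T=\lambda_\varepsilon X_\varepsilon,\qquad x_\varepsilon=-\varepsilon(A_i+a-\lambda_\varepsilon)^{-1}X_\varepsilon t.\tag{6}$$
Taking the inner product of the first equation with $X$ gives
$$\lim_{\varepsilon\to0}\lambda_\varepsilon/\varepsilon^2=-t^TX^T(A_i+a)^{-1}Xt.$$
The same computation applies to $B$ and any unit $Y\in E'$, with the same left side. Varying $t$ and expanding in $1/a$, we obtain
$$X^TA_i^pX=Y^TB_i^pY\qquad\text{for all unit }X\in E,\ Y\in E',\text{ all }i,\text{ and all }p\ge0.\tag{7}$$

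In particular, all unit $X\in E$ have rank $\rho$. Moreover, $(A_i+a)^{-1}$ is a polynomial in $A_i$, so the Gram matrix of $[X,(A_i+a)^{-1}Xt]$ does not depend on the choice of unit $X\in E$.

Suppose this Gram matrix had rank $\rho+1$. Every eigenvector for $\lambda_\varepsilon$ satisfies (6). By compactness of the unit sphere of $E$, each would have rank at least $\rho+1$ for small $\varepsilon\ne0$. This would again give a longer admissible state. Hence $(A_i+a)^{-1}Xt\in\operatorname{range}X$ for all $i$ and $t$, and the range of $X$ is invariant under every $A_i$.

Fix unit $X\in E$ and $Y\in E'$. By (7), the map $Xt\mapsto Yt$ is a well-defined isometry. If $A_iXt=X\tilde t$, then (7) for $p=0,1,2$ gives
$$\|B_iYt-Y\tilde t\|^2=\|A_iXt-X\tilde t\|^2=0.$$
The isometry thus intertwines the two tuples on the ranges of $X$ and $Y$. ∎

*Proof of Theorem 1.* Let $\theta\equiv_n\theta'$ with $n\ge d+1$. By Lemma 6, we may rotate $\theta'$ so that $U'=U$, $h'_i=h_i$, and $K'_i=K_i$ on $U$. For asymmetric $\theta$ this proves equivalence.

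In general, $\det M$ is the product of a factor from $U$ and a factor from $U^\perp$. The first factors agree, so the second factors agree by Lemma 4. If $n=d+\lfloor\log_2d\rfloor$, Lemma 7 supplies a rotation of $U^\perp$ that completes the equivalence.

For the lower bound, let $e_1,\dots,e_d$ be the standard basis. Define models $\theta_\pm$ with classes $0,\dots,d$ by
$$K_0=K_d=I,\qquad h_0=e_1,\qquad h_d=\pm e_d,$$
$$K_j=I+\tfrac12\big(e_je_{j+1}^T+e_{j+1}e_j^T\big),\qquad h_j=0\qquad(1\le j<d).\tag{8}$$
Any further classes are $\mathcal N(0,I)$.

A list of length $d$ omits some $j\in\{0,\dots,d\}$. The rotation $I_j\oplus(-I_{d-j})$ maps every other class of $\theta_+$ to the corresponding class of $\theta_-$. Thus $\theta_+\equiv_d\theta_-$.

On the other hand, $e_{j+1}=2(K_j-I)e_j$ for $1\le j<d$. A rotation that fixes $e_1$ and commutes with every $K_j$ is therefore the identity. The two models are asymmetric and inequivalent. ∎

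### A.2. Proof of Theorem 2

Let $f_i$ be the class densities. For a probability vector $z$, put $h(z)=\sum_iz_ih_i$. The Hellinger transform of the classes is
$$\mathcal H(z)=\int\prod_if_i^{z_i}=\frac{\exp\big(\frac12h(z)^TK(z)^{-1}h(z)\big)}{(\det K(z))^{1/2}}\prod_i\Big[(\det K_i)^{1/2}e^{-\frac12h_i^TK_i^{-1}h_i}\Big]^{z_i}.$$
Replace $z$ by $\tau z$ in Lemma 5 and let $\tau\to\infty$. This shows that $\det K(z)$ and $h_i^TK(z)^{-1}h_j$ agree for the two models. Hence so does $\mathcal H$.

As a function of $(z_2,\dots,z_c)$, $\mathcal H$ is the moment generating function of $(\log(f_i/f_1))_{i\ge2}$ under $f_1$. Its values on an open set determine the law of this vector. They therefore determine the Bayes error $1-\mathbb E_{f_1}\max_i\pi_if_i/f_1$.

For the second claim, take the models (8) and a probability vector $z$ with positive entries. The matrix $K(z)$ is tridiagonal with nonzero off-diagonal entries, so $(K(z)^{-1})_{1d}\ne0$. Consequently
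$$\mathcal H_+(z)/\mathcal H_-(z)=\exp\big(2z_0z_d(K(z)^{-1})_{1d}\big)\ne1.$$

It remains to show that the Bayes errors for all positive weights determine $\mathcal H$. We use a construction from max-stable distributions (de Haan, 1984). Let $\eta$ be the image of the measure $u^{-2}du\,dx$ on $(0,\infty)\times\mathbb R^d$ under $(u,x)\mapsto(uf_i(x))_i$. Then
$$\eta\{y:\max_iw_iy_i>1\}=\int\max_iw_if_i,\qquad\eta\Big\{y:\prod_iy_i^{z_i}>1\Big\}=\mathcal H(z).$$
By homogeneity and continuity, the Bayes errors determine the first expression for all $w\ge0$. Inclusion–exclusion then determines the finite numbers $\eta\{y:y_i>a_i\text{ for all }i\}$ for $a_i>0$. These determine $\eta$ on $(0,\infty)^c$, and hence $\mathcal H$. The Bayes errors of $\theta_+$ and $\theta_-$ must therefore differ for some positive weights. ∎

### A.3. Proof of Theorem 3

*(a)* Class $i$ is asymmetric exactly when the vectors $K_i^ah_i$, $a\ge0$, span $\mathbb R^d$. This fails only on the zero set of the nonzero polynomial $\det[h_i,K_ih_i,\dots,K_i^{d-1}h_i]$.

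For the list $(i,j)$, the coefficient of $S_{11}^aS_{12}S_{22}^b$ in (2) is $2(-1)^{a+b}h_i^TK_i^aK_j^bh_j$. So if $\theta\equiv_2\theta'$, some rotation $R$ satisfies $RK_i^ah_i=K_i'^ah'_i$ for all $i$ and $a$. The spanning property gives $RK_i=K'_iR$, and the models are equivalent.

Replacing $\mu_1$ by $-\mu_1$ preserves all one-sample Gram laws. The resulting model is inequivalent, because only the identity fixes class 2 and $\mu_1\neq0$.

*(b) Construction.* Put $g=c-1$, and first assume $d=gr2^r$. Let $\Lambda$ be the exterior algebra of $\mathbb R^r$ with its standard inner product. Let $\gamma(v)$ be exterior multiplication by $v$ plus its adjoint. Then $\gamma(v)$ is symmetric, linear in $v$, and satisfies $\gamma(v)^2=\|v\|^2I$.

Write $\gamma_k=\gamma(e_k)$, $\alpha=1\in\Lambda$ and $\omega=e_1\wedge\dots\wedge e_r$. Products of the $\gamma_k$ applied to $\alpha$ span $\Lambda$. Reflection in a hyperplane $H\subset\mathbb R^r$ induces an orthogonal map $J$ of $\Lambda$ with
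$$J\alpha=\alpha,\qquad J\omega=-\omega,\qquad J\gamma(v)=\gamma(v)J\quad(v\in H).\tag{9}$$

Write $\mathbb R^d=V_1\oplus\dots\oplus V_g$, where each $V_j$ is a sum of $r$ copies of $\Lambda$. Embed $\Lambda$ in $V_j$ by $x\mapsto(x,\dots,x)/\sqrt r$. Let $W_j$ be its image, and let $\alpha_j,\omega_j$ be the images of $\alpha,\omega$. Let $P$ be the projection on $W=\bigoplus_jW_j$.

Let $A_j$ equal $\bigoplus_{k=1}^r(3kI+\gamma_k)$ on $V_j$ and zero on $V_j^\perp$. Put
$$B=2P+2\alpha_1\alpha_1^T+\sum_{j<g}\big(\omega_j\alpha_{j+1}^T+\alpha_{j+1}\omega_j^T\big).$$
The models $\theta_\pm$ have classes $0,\dots,g$, given by
$$K_0=I+B,\quad h_0=\alpha_1\pm\omega_g,\qquad\quad K_j=I+A_j,\quad h_j=0\quad(1\le j\le g).$$

*The models are asymmetric and inequivalent.* The kernel of $B$ is $W^\perp$, and its other eigenvalues lie in $\{1,2,3,4\}$. The eigenvalue 4 is simple, with eigenvector $\alpha_1$. In particular, $P$ is a polynomial in $B$.

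The sets $\{3k-1,3k+1\}$ are disjoint. So the projection on the $k$th copy of $\Lambda$ in $V_j$ is a polynomial in $A_j$, as is the operator that acts as $\gamma_k$ on that copy and as zero elsewhere. The latter, followed by $P$, acts on $W_j$ as $\gamma_k/r$.

A common invariant subspace containing $\alpha_j$ thus contains $W_j$ and $V_j$. If $j<g$, it also contains $\alpha_{j+1}=(B-2I)\omega_j$. Hence $\alpha_1$ generates $\mathbb R^d$. A rotation commuting with all $K_j$ sends $\alpha_1$ to $\pm\alpha_1$, and therefore equals $\pm I$. Both claims now follow from the form of $h_0$.

*The Gram laws agree.* Take a list of length $n=gr$. If it omits class 0, there is nothing to prove. Otherwise some class $j\ge1$ occurs fewer than $r$ times.

Let $\Pi_i$ be the diagonal projection on the positions labeled $i$. For $T\succeq0$,
$$M=M_0+\Pi_0\otimes B,\qquad M_0=(I+T)\otimes I+\sum_{i=1}^g\Pi_i\otimes A_i.$$
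Let $Z$ be the compression of $M_0^{-1}$ to $\mathbb R^n\otimes W$. Both $h$ and $\Pi_0\otimes B$ are supported on this subspace, so the Schur complement formula gives
$$h^TM^{-1}h=h^T\big(Z^{-1}+\Pi_0\otimes B|_W\big)^{-1}h.\tag{10}$$
The operator $Z$ is block diagonal, with a block $Z_i$ on each $\mathbb R^n\otimes W_i$.

Diagonalize $(I+T)^{-1/2}\Pi_j(I+T)^{-1/2}$. This gives vectors $y_a\in\mathbb R^n$ and numbers $\tau_a\ge0$, fewer than $r$ of them nonzero, such that
$$M_0^{-1}=\sum_{a=1}^ny_ay_a^T\otimes(I+\tau_aA_j)^{-1}\qquad\text{on }\mathbb R^n\otimes V_j.$$
Since $\gamma_k^2=I$, the compression of $(I+\tau A_j)^{-1}$ to $W_j$ has the form $\beta(\tau)I+\gamma(v(\tau))$, with $v(0)=0$. The vectors $v(\tau_a)$ therefore lie in a hyperplane $H\subset\mathbb R^r$. For the corresponding map $J$ in (9), $I\otimes J$ commutes with $Z_j$.

Let $O$ act on $W$ as $I$ on $W_1,\dots,W_{j-1}$, as $J$ on $W_j$, and as $-I$ on $W_{j+1},\dots,W_g$. Then $I\otimes O$ commutes with $Z$. The map $O$ fixes $\alpha_1$ and multiplies $\omega_i$ and $\alpha_{i+1}$ by the same sign, so it commutes with $B|_W$. Finally, $O(\alpha_1+\omega_g)=\alpha_1-\omega_g$.

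Thus (10) has the same value in both models for every $T\succeq0$. The determinants are identical, so (1) gives $\theta_+\equiv_{gr}\theta_-$.

*Larger dimensions.* If $d>gr2^r$, add the same orthogonal summand to both models. On it, let $K_0$ be diagonal with distinct entries larger than 5, let $h_0$ have all coordinates equal to one, and let the other classes be standard Gaussian. This adds an independent, identically distributed term to the Gram matrices of both models.

Any symmetry or equivalence preserves the new summand, which is a spectral subspace of $K_0$. It is diagonal there and fixes the all-ones vector, so it acts there as the identity. All three properties therefore persist. ∎
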